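\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage{amsthm}
\usepackage{amsmath}
\usepackage{amssymb}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{claim}[theorem]{Claim}
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}{Definition}[section]
\newtheorem{notation}{Notation}[section]
\DeclareMathOperator{\imax}{imax}

\title{On the isomorphism type and the first-order theory of the cumulativity relation in ECC}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The cumulativity relation of the Extended Calculus of Constructions ($ECC$) is known to be well-founded on normalisable terms and on the types of a valid context. We determine these two orders, taken modulo conversion, up to isomorphism:
\begin{enumerate}
\item The first is the disjoint union of $\aleph_0$ copies of each $\omega^n$.
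\item The second is the disjoint union of $\aleph_0$ copies of each nonempty \emph{guarded} subset of each $\omega^n$, whatever the context. We describe the guarded sets both by explicit constraints and by a closure condition.
\end{enumerate}
In particular, two types of one closed term need not have a well-formed common supertype, and every finite simplicial complex occurs as a connected component of the order on types. We also show that the first-order theory of the order on normalisable terms is decidable, whereas that of the order on types is Turing equivalent to the halting problem. For types, the $\exists^*\forall^*$ fragment is decidable and the $\exists^*\forall^*\exists^*$ fragment is not.
\end{abstract}

\section{Introduction}
Arguments about a type system with subtyping often rest on order-theoretic properties of the subtype relation. For $ECC$ \cite{Luo}, this is the cumulativity relation $\preceq$, and the properties which have been studied concern what lies \emph{below} a type. Ken, Natori, Tojo and Watanabe \cite{KNTW} showed that $\preceq$ has infinite decreasing sequences on arbitrary terms (as Luo had noticed in unpublished work), but none on normalisable terms and none on the types of a valid context. They also gave a corrected proof that every typable term has a least type.

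Which well-founded orders are these two? For normalisable terms the answer is easy: one can only raise or lower certain occurrences of universes, independently of one another. For types it is not, since raising the first component of a $\Sigma$-type can make the second component ill-formed. So the question is which combinations of universes the typing rules can forbid. The answer is governed by the impredicativity of $Prop$.

The closest earlier work concerns universe levels. Harper and Pollack \cite{HP} compute types with level variables under constraints, the variables ranging over the predicative universes. G\'eran \cite{Geran} gives canonical forms for level expressions in the presence of an impredicative universe, and observes that some of his building blocks are not themselves levels. Neither classifies the order on well-formed types, and we know of no earlier such classification. As for first-order theories, structural subtyping of non-recursive, non-dependent types has a decidable one \cite{KR}, and non-structural subtyping has an undecidable one \cite{Su}. Cumulativity is structural, so one might expect decidability.

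We begin with a counterexample to the existence of common supertypes. We then prove the following, for every valid context:
\begin{enumerate}
\item The connected components of the order on types are, up to isomorphism, exactly the nonempty subsets of the $\omega^n$ defined by finitely many conditions of the form ``when the coordinates $i_1,i_2,\ldots,i_r$ are read in this order, no value above $c$ occurs before the first zero'', possibly with the demand that a zero does occur (Theorems \ref{sets} and \ref{iso}).
\item The first-order theory of this order is undecidable, and undecidability begins exactly at three blocks of quantifiers (Theorem \ref{theory}).
\end{enumerate}
The theory of the order on normalisable terms is decidable, so the undecidability is caused by well-formedness alone.

\section{Acknowledgement}
Several ideas below are borrowed. Running type inference on terms with level variables comes from \cite{HP}, and the inference rules we use are those of \cite{Luo} and \cite{KNTW}. Lemma \ref{levels} is a variant of the decomposition of levels into nested chains in \cite[Theorem 18]{Geran}. Coding both a relation and its complement by existential formulas is a standard device, for which see \cite{Nies}.

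\section{Proofs of the classification of $\preceq$ on types and on normalisable terms}
We follow the notation of \cite{Luo}. Thus $\simeq$ is conversion, $\equiv$ is identity up to renaming of bound variables, and pairs $\langle M,N\rangle_C$ carry their types.

\begin{notation}
Put $U_0:=Prop$ and $U_{j+1}:=Type_j$. Put $\imax(a,0):=0$, and $\imax(a,b):=\max(a,b)$ for $b>0$. Let $\mathcal N$ be the poset of normalisable terms and, for a valid context $\Gamma$, let $\mathcal P_\Gamma$ be the poset of $\Gamma$-types, both modulo $\simeq$ and ordered by $\preceq$. For a finite set $I$, we order $\omega^I$ coordinatewise. A \emph{component} of a poset is a connected component of its comparability graph.
\end{notation}

We use three groups of known facts.

\medskip\noindent
(F1) Reduction is Church-Rosser, and $ECC$ has subject reduction and strong normalisation \cite{Luo}. In particular, universes, $\Pi$-terms and $\Sigma$-terms are convertible only when they have the same outermost symbol and convertible parts. The normal form of a $\Gamma$-type is a $\Gamma$-type, so $\mathcal P_\Gamma$ is a subposet of $\mathcal N$.

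\medskip\noindent
(F2) The relation $\preceq$, which is the union of the relations $\preceq_i$ of \cite{Luo,KNTW}, is the least one such that $A\preceq B$ in each of the following cases:
\begin{itemize}
\item $A\simeq B$;
\item $A\simeq U_i$ and $B\simeq U_j$, where $i\le j$;
\item $A\simeq\Pi x:A_1.A_2$ and $B\simeq\Pi x:B_1.B_2$, where $A_1\simeq B_1$ and $A_2\preceq B_2$;
\item $A\simeq\Sigma x:A_1.A_2$ and $B\simeq\Sigma x:B_1.B_2$, where $A_1\preceq B_1$ and $A_2\preceq B_2$.
\end{itemize}
By (F1), the choice of the $A_i$ and $B_i$ in the last two cases is immaterial.

\medskip\noindent
(F3) In a valid context $\Gamma$, each typable term $M$ has a principal (that is, least) type $\tau_\Gamma(M)$, and $M$ is a $\Gamma$-type iff $\tau_\Gamma(M)$ is convertible to a universe. Typability and principal types are determined as follows (\cite{Luo}; these are the rules of the system $ECC^-$ of \cite[Section 4]{KNTW}).
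\begin{itemize}
\item $\tau_\Gamma(U_i)\simeq U_{i+1}$. A variable is typable iff it is declared, and its declared type is principal.
\item $\Pi x:A.B$ and $\Sigma x:A.B$ are typable iff $\tau_\Gamma(A)\simeq U_a$ and $\tau_{\Gamma,x:A}(B)\simeq U_b$ for some $a,b$. Their principal types are $U_{\imax(a,b)}$ and $U_{\max(a,b,1)}$.
\item $\lambda x:A.M$ is typable iff $A$ is a $\Gamma$-type and $M$ is typable in $\Gamma,x:A$. Its principal type is $\Pi x:A.\tau_{\Gamma,x:A}(M)$.
\item $MN$ is typable iff $\tau_\Gamma(M)\simeq\Pi x:A.B$ and $\tau_\Gamma(N)\preceq A$ for some $A,B$. Then $\tau_\Gamma(MN)\simeq[N/x]B$.
\item $\langle M,N\rangle_C$ is typable iff $C$ is a typable term $\Sigma x:A.B$ with $\tau_\Gamma(M)\preceq A$ and $\tau_\Gamma(N)\preceq[M/x]B$. Its principal type is $C$.
\item $\pi_1(M)$ and $\pi_2(M)$ are typable iff $\tau_\Gamma(M)\simeq\Sigma x:A.B$ for some $A,B$. Their principal types are convertible to $A$ and $[\pi_1(M)/x]B$.
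\end{itemize}
Here a condition on the principal type of a term includes its typability.

\begin{definition}
The \emph{exposed} occurrences of universes in a normal term are defined recursively. A universe is exposed in itself. The exposed occurrences in $\Pi x:B.C$ are those in $C$, and the ones in $\Sigma x:B.C$ are those in $B$ and in $C$. Other terms have none.

The \emph{shape} of a normal term is obtained by replacing its exposed occurrences, from left to right, by \emph{holes} $U_{z_1},\ldots,U_{z_n}$, where the $z_i$ are level variables. For a shape $S$ with $n$ holes and $u\in\omega^n$, let $S(u)$ be the result of putting $u_i$ for $z_i$. Put
\[ W_\Gamma(S):=\{u\in\omega^n\mid S(u)\text{ is a $\Gamma$-type}\}. \]
\end{definition}

Each $S(u)$ is normal and has shape $S$, and every normal term is $S(u)$ for a unique pair $S,u$.

\begin{lemma}\label{shape}
For shapes $S,S'$, we have $S(u)\preceq S'(u')$ iff $S\equiv S'$ and $u\le u'$.
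\end{lemma}
\begin{proof}
We use induction on the normal term $A:=S(u)$. Let $B$ be normal. By (F1) and (F2), $A\preceq B$ has the following meaning. If $A\equiv U_i$, it means $B\equiv U_j$ with $i\le j$. If $A\equiv\Pi x:A_1.A_2$, it means $B\equiv\Pi x:A_1.B_2$ with $A_2\preceq B_2$. If $A\equiv\Sigma x:A_1.A_2$, it means $B\equiv\Sigma x:B_1.B_2$ with $A_1\preceq B_1$ and $A_2\preceq B_2$. Otherwise it means $B\equiv A$. In each case the assertion is immediate or follows from the induction hypothesis.
\end{proof}

Thus every component of $\mathcal N$ is a lattice. The same would be true of $\mathcal P_\Gamma$ if the following held.

\begin{claim}
Two $\Gamma$-types with a common lower bound in $\mathcal P_\Gamma$ have a common upper bound in $\mathcal P_\Gamma$.
\end{claim}

This claim is false.

\begin{prop}\label{nojoin}
Let
\[ D(a,b):=\Sigma X:U_a.\,\Sigma Y:U_b.\,\Pi P:(Type_0\to Prop).\,\bigl(P(X\to Y)\to P(X\to Y)\bigr). \]
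Then $D(2,0)$ and $D(0,1)$ are types of one closed term, but they have no common upper bound in any $\mathcal P_\Gamma$.
\end{prop}
\begin{proof}
By (F3), $D(a,b)$ is a $\Gamma$-type iff $\imax(a,b)\le1$. Hence $D(0,0)$, $D(2,0)$ and $D(0,1)$ are types. The first is below the other two, and has a closed inhabitant: take closed propositions for $X$ and $Y$, and the identity proof. By Lemma \ref{shape}, the normal form of a common upper bound is $D(a,b)$ with $a\ge2$ and $b\ge1$, which is not a $\Gamma$-type.
\end{proof}

To say which sets $W_\Gamma(S)$ do occur, we need two notions.

\begin{definition}
Let $I$ be a finite set. A \emph{word} is a finite sequence $w=w_1\cdots w_r$ over $I\cup\{\infty\}$. For $u\in\omega^I$ we put $u_\infty:=\infty$, which exceeds every natural number. For $c\in\omega$, the \emph{guard} $G(w,c)$ is the set of $u\in\omega^I$ such that, for $1\le l\le r$,
\[ u_{w_1},\ldots,u_{w_{l-1}}>0\ \Rightarrow\ u_{w_l}\le c. \]
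A subset of $\omega^I$ is \emph{guarded} if it is an intersection of finitely many guards.
\end{definition}

Guards are downward closed. The empty word $\varepsilon$ gives $G(\varepsilon,c)=\omega^I$, and $G(\infty w,c)=\emptyset$. For $i\in I$ we have
\begin{equation}\label{step}
u\in G(iw,c)\iff u_i\le c\ \text{ and }\ \bigl(u_i=0\text{ or }u\in G(w,c)\bigr).
\end{equation}

\begin{definition}
A nonempty set $F\subseteq\omega^I$ \emph{$c$-covers} $u\in\omega^I$ if every $i\in I$ with $u_i>0$ satisfies at least one of the following:
\begin{itemize}
\item[(a)] $s_i>c$ for some $s\in F$;
\item[(b)] $u_i\le c$, and $s_i>0$ for all $s\in F$.
\end{itemize}
A set $W\subseteq\omega^I$ is \emph{saturated} if it contains every $u$ which, for each $c\in\omega$, is $c$-covered by some nonempty subset of $W$.
\end{definition}

The results of this section are the next two theorems.

\begin{theorem}\label{sets}
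Let $\Gamma$ be a valid context and $W\subseteq\omega^n$. The following are equivalent:
\begin{enumerate}
\item $W=W_\Gamma(S)$ for some shape $S$ with $n$ holes.
\item For some term $M$ and variables $X_1,\ldots,X_n$ not declared in $\Gamma$, $W$ is the set of $u$ such that $M$ is typable in $\Gamma,X_1:U_{u_1},\ldots,X_n:U_{u_n}$.
\item $W$ is guarded.
\item $W$ is saturated.
\end{enumerate}
\end{theorem}

\begin{theorem}[classification]\label{iso}
Let $\Gamma$ be a valid context.
\begin{enumerate}
\item $\mathcal N$ is isomorphic to the disjoint union of $\aleph_0$ copies of each $\omega^n$ $(n\in\omega)$.
\item $\mathcal P_\Gamma$ is isomorphic to the disjoint union of $\aleph_0$ copies of each nonempty guarded subset of each $\omega^n$ $(n\in\omega)$.
\item Nonempty downward closed sets $W\subseteq\omega^n$ and $W'\subseteq\omega^{n'}$ are isomorphic iff they coincide after deleting the coordinates which vanish identically and permuting the others. Moreover, $W$ is isomorphic to a component of $\mathcal P_\Gamma$ iff it is saturated.
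\end{enumerate}
\end{theorem}

We start with the combinatorial part.

\begin{lemma}\label{sat}
A set is guarded iff it is saturated.
\end{lemma}
\begin{proof}
Intersections of saturated sets are saturated. So, for the forward direction, it suffices to show that $u\in G(w,c)$ whenever a nonempty $F\subseteq G(w,c)$ $c$-covers $u$. Suppose that $u$ and all $s\in F$ are positive at $w_1,\ldots,w_{l-1}$, as is trivially the case for $l=1$. Then $s_{w_l}\le c$ for all $s\in F$. Hence $w_l\ne\infty$, and (a) fails at $w_l$. If $u_{w_l}=0$, then $u$ meets the conditions of the guard at $l$ and at all later positions. Otherwise (b) holds, so $u_{w_l}\le c$ and the supposition holds for $l+1$. By induction, $u\in G(w,c)$.

Conversely, let $W$ be saturated and $u\notin W$. We find a guard which contains $W$ and omits $u$. Choose $c$ such that no nonempty subset of $W$ $c$-covers $u$. Consider the words $w$ which consist of distinct indices $i\in I$ with $u_i>0$ and satisfy $W\subseteq G(w,c)$. The empty word is one of them. Take a longest one, and put
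\[ F:=\{s\in W\mid s_i>0\text{ for every letter $i$ of }w\}. \]
If $u_i>c$ for a letter $i$ of $w$, then $G(w,c)$ is the required guard. If $F=\emptyset$, then $G(w\infty,c)$ is. Suppose that neither is the case. Then (b) holds at each letter of $w$. For any other $i$ with $u_i>0$, maximality gives some $s\in W\setminus G(wi,c)$. As $s\in G(w,c)$, this means $s\in F$ and $s_i>c$, so (a) holds at $i$. Thus $F$ $c$-covers $u$, a contradiction.

By Dickson's lemma, $\omega^I\setminus W$ has finitely many minimal elements. Choose a guard as above for each of them. Since guards are downward closed, their intersection is $W$.
\end{proof}

Next we show that typing imposes only guarded conditions. We extend shapes to a class which is stable under the operations in (F3).

\begin{definition}
\emph{Level expressions} and \emph{schemes} over $z_1,\ldots,z_n$ are given by
\begin{align*}
e&::=c\mid z_i\mid\imax(e,e)\mid\max(e,e,1),\\
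S&::=T\mid U_e\mid\Pi x:T.S\mid\Sigma x:S.S,
\end{align*}
where $c\in\omega$, and $T$ ranges over ordinary terms, which contain no level variables. A \emph{context scheme} is a list $\Delta=x_1:S_1,\ldots,x_k:S_k$ with distinct $x_i$. Evaluation at $u\in\omega^n$ gives a number $e(u)$, a term $S(u)$ and a context $\Delta(u)$.
\end{definition}

Every shape is a scheme. For an ordinary term $N$, $[N/x]S$ is again a scheme, and its value at $u$ is $[N/x](S(u))$. The important restriction is that the domain of a $\Pi$ contains no level variables.

\begin{lemma}\label{levels}
For each $e$ and $c$, the set $\{u\mid e(u)\le c\}$ is an intersection of finitely many guards $G(w,c)$, all with this same $c$.
\end{lemma}
\begin{proof}
Define a constant or variable $t(e)$ as follows: $t(e):=e$ if $e$ is a constant or a variable, $t(\imax(a,b)):=t(b)$, and $t(\max(a,b,1)):=1$. By induction, at every $u$ we have $t(e)\le e$, and $t(e)=0$ iff $e=0$.

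We prove the lemma by induction on $e$. A constant gives $G(\varepsilon,c)$ or $G(\infty,c)$, and $z_i$ gives $G(i,c)$. For $\max(a,b,1)$, intersect the sets for $a$, $b$ and $1$. Finally,
\[ \imax(a,b)\le c\iff b\le c\ \text{ and }\ \bigl(t(b)=0\text{ or }a\le c\bigr). \]
If $t(b)$ is a constant, the induction hypothesis applies directly. Let $t(b)=z_i$, and write the set for $a$ as $\bigcap_kG(w^k,c)$. Since $b(u)\le c$ implies $u_i\le c$, (\ref{step}) shows that the set for $\imax(a,b)$ is the intersection of the set for $b$ with $\bigcap_kG(iw^k,c)$.
\end{proof}

\begin{lemma}\label{compare}
For a scheme $S$ and an ordinary term $T$, the set
\[ [S\preceq T]:=\{u\mid S(u)\preceq T\} \]
is guarded.
\end{lemma}
\begin{proof}
We use induction on $S$, together with (F1) and (F2). If $S$ is an ordinary term, the set is $\omega^n$ or $\emptyset$. If $S\equiv U_e$ and $T\simeq U_c$, apply Lemma \ref{levels}. If $S\equiv\Pi x:A.S_2$ and $T\simeq\Pi x:A.T_2$, the set is $[S_2\preceq T_2]$. If $S\equiv\Sigma x:S_1.S_2$ and $T\simeq\Sigma x:T_1.T_2$, it is $[S_1\preceq T_1]\cap[S_2\preceq T_2]$. In all other cases it is empty.
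\end{proof}

\begin{prop}\label{infer}
Let $\Delta$ be a context scheme.
\begin{enumerate}
\item For every ordinary term $M$ there are a guarded set $G$ and a scheme $S$ with this property: whenever $\Delta(u)$ is valid, $M$ is typable in $\Delta(u)$ iff $u\in G$, and in that case $\tau_{\Delta(u)}(M)\simeq S(u)$.
\item For every scheme $R$ there is a guarded set $G$ such that, whenever $\Delta(u)$ is valid, $R(u)$ is a $\Delta(u)$-type iff $u\in G$.
\end{enumerate}
\end{prop}
\begin{proof}
(1) We use induction on $M$, for all $\Delta$ at once. If the scheme $S$ which we obtain is an ordinary term convertible to a universe, a $\Pi$-term or a $\Sigma$-term, we replace it by such a term. With this convention, (F1) shows that $S(u)$ is convertible to a universe only if $S$ has the form $U_e$, to a $\Pi$-term only if $S$ has the form $\Pi x:A.S'$, and to a $\Sigma$-term only if $S$ has the form $\Sigma x:S'.S''$.

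In each case below, we require certain schemes to have certain forms. If a requirement fails, then by (F3) $M$ is not typable in any valid $\Delta(u)$, and we take $G:=\emptyset$ and any $S$. If the requirements hold, the stated $G$ and $S$ are correct by the corresponding clause of (F3).

\emph{Case $M\equiv U_i$ or $M\equiv x$.} Require that $x$ be declared. Take $G:=\omega^n$, and let $S$ be $U_{i+1}$ or the scheme declared for $x$.

\emph{Case $M\equiv\Pi x:A.B$, $\Sigma x:A.B$ or $\lambda x:A.B$.} Let $(G_1,S_1)$ belong to $A$ in $\Delta$, and $(G_2,S_2)$ to $B$ in $\Delta,x:A$. Require $S_1\equiv U_a$. Then $\Delta(u),x:A$ is valid whenever $\Delta(u)$ is valid and $u\in G_1$, so the second induction hypothesis applies to these $u$. Take $G:=G_1\cap G_2$. For $\lambda$, take $S:=\Pi x:A.S_2$. For $\Pi$ and $\Sigma$, require also $S_2\equiv U_b$, and take $U_{\imax(a,b)}$ and $U_{\max(a,b,1)}$ respectively.

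In the remaining cases, $(G_i,S_i)$ belongs to $M_i$ in $\Delta$.

\emph{Case $M\equiv M_1M_2$.} Require $S_1\equiv\Pi x:A.S'$. Take
\[ G:=G_1\cap G_2\cap[S_2\preceq A],\qquad S:=[M_2/x]S'. \]
Since $A$ is an ordinary term, $G$ is guarded by Lemma \ref{compare}.

\emph{Case $M\equiv\langle M_1,M_2\rangle_{M_3}$.} Require $M_3\equiv\Sigma x:A.B$. Take $S:=M_3$ and
\[ G:=G_1\cap G_2\cap G_3\cap[S_1\preceq A]\cap\bigl[S_2\preceq[M_1/x]B\bigr]. \]
Again the right-hand sides of the comparisons are ordinary terms.

\emph{Case $M\equiv\pi_i(M_1)$.} Require $S_1\equiv\Sigma x:S'.S''$. Take $G:=G_1$, with $S:=S'$ if $i=1$ and $S:=[\pi_1(M_1)/x]S''$ if $i=2$.

(2) We use induction on $R$, for all $\Delta$ at once. For an ordinary term, take the set given by (1) if the accompanying scheme has the form $U_e$, and $\emptyset$ otherwise. For $U_e$, take $\omega^n$. For $\Pi x:R_1.R_2$ and $\Sigma x:R_1.R_2$, intersect the set for $R_1$ in $\Delta$ with the set for $R_2$ in $\Delta,x:R_1$.
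\end{proof}

The converse generalises Proposition \ref{nojoin}.

\begin{prop}\label{realise}
Every guarded $W\subseteq\omega^n$ satisfies condition (2) of Theorem \ref{sets}. Also, there are infinitely many closed shapes $S$ with $n$ holes such that $W_\Gamma(S)=W$ for every valid $\Gamma$.
\end{prop}
\begin{proof}
Define normal terms by
\begin{align*}
T(\varepsilon,c)&:=\Pi P:Prop.P,\\
T(\infty w,c)&:=U_c,\\
T(iw,c)&:=T(w,c)\to X_i.
\end{align*}
Consider any valid context which declares $X_i:U_{u_i}$ for all $i$. The principal type of $T(w,c)$ in it is $U_{\ell(w)}$, where
\[ \ell(\varepsilon)=0,\qquad\ell(\infty w)=c+1,\qquad\ell(iw)=\imax(\ell(w),u_i). \]
By (\ref{step}) and induction on $w$, we have $\ell(w)\le c$ iff $u\in G(w,c)$. Therefore
\[ E(w,c):=\Pi P:(U_c\to Prop).\,P\,T(w,c) \]
is typable in that context iff $u\in G(w,c)$, and it is then a type.

Write $W=G(w^1,c_1)\cap\cdots\cap G(w^m,c_m)$ with $m\ge1$, and put
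\begin{align*}
M&:=E(w^1,c_1)\to\cdots\to E(w^m,c_m)\to\Pi P:Prop.(P\to P),\\
S&:=\Sigma X_1:U_{z_1}.\cdots\Sigma X_n:U_{z_n}.M.
\end{align*}
Then $M$ is typable in $\Gamma,X_1:U_{u_1},\ldots,X_n:U_{u_n}$ iff $u\in W$, and it is then a type. It is normal and has no exposed universe. So $S$ is a closed shape with $n$ holes, and $W_\Gamma(S)=W$. Repeating a guard in the list gives infinitely many such shapes.
\end{proof}

\begin{proof}[Proof of Theorem \ref{sets}]
For (1)$\Rightarrow$(3), apply Proposition \ref{infer}(2) with $\Delta:=\Gamma$. For (2)$\Rightarrow$(3), apply Proposition \ref{infer}(1) with $\Delta:=\Gamma,X_1:U_{z_1},\ldots,X_n:U_{z_n}$. In both cases $\Delta(u)$ is valid for all $u$. Proposition \ref{realise} gives the converses, and Lemma \ref{sat} gives (3)$\Leftrightarrow$(4).
\end{proof}

\begin{proof}[Proof of Theorem \ref{iso}]
By (F1) and Lemma \ref{shape}, $\mathcal N$ is the disjoint union of one copy of $\omega^n$ for each $n$ and each shape with $n$ holes, and $\mathcal P_\Gamma$ is the disjoint union of the sets $W_\Gamma(S)$. There are countably many shapes. Hence (1) and (2) follow from Theorem \ref{sets} and Proposition \ref{realise}. A nonempty guarded set has the least element $0$, so the summands in (2) are the components.

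For (3), let $g\colon W\to W'$ be an isomorphism, and let $\mathbf e_i$ denote the $i$-th unit vector. The atoms of $W$ are the $\mathbf e_i$ such that the coordinate $i$ does not vanish on $W$, and likewise for $W'$. So $g(\mathbf e_i)=\mathbf e_{\sigma(i)}$ for a bijection $\sigma$ between the non-vanishing coordinates. For $a\ge1$, an element $u$ equals $a\mathbf e_i$ iff $\{v\mid v\le u\}$ is a chain of $a+1$ elements containing $\mathbf e_i$. Hence $g$ matches the multiples of $\mathbf e_i$ in $W$ with the same multiples of $\mathbf e_{\sigma(i)}$ in $W'$. As $u_i=\max\{a\mid a\mathbf e_i\le u\}$, we get $g(u)_{\sigma(i)}=u_i$. This proves the nontrivial direction of the first assertion.

Saturation is unaffected by permuting coordinates. It is also unaffected by adding or deleting vanishing ones, since a vector which is $0$-covered by a subset of $W$ is zero wherever $W$ vanishes. So the second assertion follows from the first, (2) and Lemma \ref{sat}.
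\end{proof}

By a \emph{finite simplicial complex} we mean a nonempty family of subsets of a finite set, closed under taking subsets and ordered by inclusion.

\begin{corollary}\label{examples}
Let $\Gamma$ be a valid context.
\begin{enumerate}
\item In $\mathcal P_\Gamma$, each element has finitely many elements below it, and any two elements of a component have a meet. They have a join if they have a common upper bound, which is always so if they have $Prop$ in the same holes.
\item Every finite simplicial complex is isomorphic to a component of $\mathcal P_\Gamma$, represented by closed types in which no universe other than $Prop$ and $Type_0$ occurs.
\item Neither $\{(a,b)\in\omega^2\mid a+b\le2\}$ nor $\{(a,b)\in\omega^2\mid ab=0\}$ is isomorphic to a component of $\mathcal P_\Gamma$.
\end{enumerate}
\end{corollary}
\begin{proof}
(1) All but the last assertion hold in any downward closed subset of $\omega^n$. If $u$ and $v$ have the same zero coordinates, then $\{u,v\}$ $c$-covers their coordinatewise maximum for every $c$.

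(2) Identify sets with their characteristic vectors. The complex is the intersection of the guards $G(i,1)$ for all $i$, and $G(i_1\cdots i_r\infty,1)$ for all sets $\{i_1,\ldots,i_r\}$ outside the complex. Apply the construction of Proposition \ref{realise}.

(3) In the first set, $(2,1)$ is $1$-covered by $\{(2,0),(0,2)\}$ and is $c$-covered by $\{(1,1)\}$ for $c\ne1$. In the second, $(1,1)$ is $c$-covered by $\{(c+1,0),(0,c+1)\}$. So neither is saturated.
\end{proof}

For example, the proper subsets of an $m$-element set $(m\ge2)$ give $m$ closed types with no common supertype in $\mathcal P_\Gamma$, although any $m-1$ of them have one.

\section{First-order theories of the two orders}
We now consider sentences in the language $\{\preceq,=\}$, where equality is conversion. By Theorem \ref{iso}, the isomorphism type of $\mathcal P_\Gamma$ does not depend on the valid context $\Gamma$, and we write $\mathcal P$ for it.

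\subsection{Preliminaries}
We use the following classical results.
\begin{itemize}
\item[(L1)] The first-order theories of $(\omega,+)$ and $(\omega\setminus\{0\},\cdot)$ are decidable (Presburger; Skolem and Mostowski, see \cite{Mostowski}).
\item[(L2)] The halting problem many-one reduces to finite satisfiability of $\forall^*\exists^*$ sentences with one binary relation symbol and no equality. This is Trakhtenbrot's theorem combined with the fact that these sentences form a conservative reduction class \cite[Chapters 2 and 3]{BGG}.
\item[(L3)] For each $r$, there are finitely many classes of posets under agreement on sentences of quantifier rank at most $r$. This equivalence is preserved by disjoint unions of arbitrary families, as one sees by combining strategies in the Ehrenfeucht--Fra\"iss\'e game (see \cite{Hodges}).
\item[(L4)] A pointwise limit of a uniformly computable sequence of $\{0,1\}$-valued functions is computable from the halting problem \cite{Shoenfield}.
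\end{itemize}

\begin{notation}
An \emph{embedding} is a map which preserves and reflects the order. For $s^1,\ldots,s^k\in\omega^I$ with $k\ge1$, let $H(s^1,\ldots,s^k)$, or $H(\bar s)$, be the intersection of all guards containing these vectors. Put $d_k:=4^k+k2^k$. A nonempty guarded set is \emph{$k$-small} if it is contained in $\{0,\ldots,kd_k\}^n$ for some $n\le d_k$.
\end{notation}

\begin{lemma}\label{hull}
\begin{enumerate}
\item If all entries of $s^1,\ldots,s^k$ are at most $p$, then $H(\bar s)$ is a guarded subset of $\{0,\ldots,p\}^I$. It is contained in every guarded set containing $s^1,\ldots,s^k$.
\item The finite list of $k$-small sets is computable from $k$.
\end{enumerate}
\end{lemma}
\begin{proof}
(1) The box $\{0,\ldots,p\}^I$ is $\bigcap_iG(i,p)$. It is finite, so finitely many further guards cut it down to $H(\bar s)$. The last assertion holds by definition.

(2) Deleting all but the first occurrence of a letter in $w$ does not change $G(w,c)$. On the box above, $G(w,c)$ agrees with $G(w,p)$ for $c\ge p$. So only finitely many explicitly given guards are needed to list the guarded subsets of a box.
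\end{proof}

\subsection{Proofs}
The decision procedure rests on the following bound, which depends on neither the dimension of $W$ nor the constants in its guards.

\begin{prop}\label{small}
Let $W\subseteq\omega^I$ be guarded and $s^1,\ldots,s^k\in W$, where $k\ge1$. Then some $k$-small set has an embedding into $W$ whose image contains $s^1,\ldots,s^k$.
\end{prop}
\begin{proof}
Let $K:=\{1,\ldots,k\}$. For $i\in I$ and $J\subseteq K$, put
\[ Z(i):=\{j\in K\mid s^j_i>0\},\qquad m(i,J):=\max\{s^j_i\mid j\in J\}, \]
where $\max\emptyset=0$. For a word $w=i_1\cdots i_r$ over $I$, put $J_0:=K$ and $J_l:=J_{l-1}\cap Z(i_l)$. All the $s^j$ lie in $G(w,c)$ iff
\begin{equation}\label{valid}
m(i_l,J_{l-1})\le c\qquad(1\le l\le r).
\end{equation}
When this holds, they all lie in $G(w\infty,c)$ iff $J_r=\emptyset$, and they all lie in $G(wi,c)$ iff $m(i,J_r)\le c$.

\medskip\noindent\emph{Step 1: selecting coordinates.} We make two kinds of choices, whenever there is a candidate.
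\begin{itemize}
\item For $Z,J\subseteq K$, choose $\alpha(Z,J)$ minimising $m(i,J)$ among the $i$ with $Z(i)=Z$.
\item For $j\in K$ and $J\subseteq K$, choose $\beta(j,J)$ maximising $s^j_i$ among the $i$ with $s^j_i>m(i,J)$.
\end{itemize}
Let $D\subseteq I$ be the set of chosen coordinates, so that $|D|\le d_k$. Let $t^j$ be the restriction of $s^j$ to $D$. If $s^j\not\le s^{j'}$, then $\beta(j,\{j'\})$ exists and shows that $t^j\not\le t^{j'}$.

Define $f\colon\omega^D\to\omega^I$ by
\[ f(y)_i:=\begin{cases}y_i&(i\in D),\\ \max\{s^j_i\mid t^j\le y\}&(i\notin D).\end{cases} \]
This map is monotone and $f(y)$ restricts to $y$, so it is an embedding. Since $t^j\le t^{j'}$ implies $s^j\le s^{j'}$, we have $f(t^{j'})=s^{j'}$ for all $j'$.

\medskip\noindent\emph{Step 2: $f$ maps $H(\bar t)$ into $W$.} Suppose that $u:=f(y)\notin W$. Then $u$ violates a guard containing all the $s^j$. Cutting its word at the violation, we obtain a word $w=i_1\cdots i_r$ over $I$ and a number $c$ such that (\ref{valid}) holds, $u_{i_1},\ldots,u_{i_r}>0$, and one of the following is true:
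\begin{itemize}
\item[(A)] $J_r=\emptyset$;
\item[(B)] $m(i,J_r)\le c<u_i$ for some $i\in I$.
\end{itemize}
Replace each $i_l\notin D$ by $i_l':=\alpha(Z(i_l),J_{l-1})$, and call the resulting word $w'$. The sets $J_l$ are unchanged, and (\ref{valid}) remains true by the choice of $\alpha$. For a replaced letter, $u_{i_l}>0$ gives some $j\in Z(i_l)=Z(i_l')$ with $t^j\le y$, whence $y_{i_l'}\ge s^j_{i_l'}>0$. Thus $w'$ is a word over $D$, and $y$ is positive at all its letters.

In case (A), the guard $G(w'\infty,c)$ in $\omega^D$ contains all the $t^j$ and omits $y$. In case (B) with $i\in D$, the same is true of $G(w'i,c)$.

It remains to treat case (B) with $i\notin D$. Then there is $j$ with $t^j\le y$ and $s^j_i=u_i>c\ge m(i,J_r)$. So $i':=\beta(j,J_r)$ exists. Put $c':=s^j_{i'}-1$. By the choice of $\beta$,
\[ c'\ge s^j_i-1\ge c,\qquad c'\ge m(i',J_r). \]
Hence $G(w'i',c')$ contains $t^1,\ldots,t^k$. It omits $y$, because $y_{i'}\ge s^j_{i'}>c'$. In every case, $y\notin H(\bar t)$.

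\medskip\noindent\emph{Step 3: reducing the values.} Let $0=h(0)<\cdots<h(p)$ enumerate $0$ and the entries of the $t^j$, so that $p\le kd_k$. Applied coordinatewise, $h$ is an embedding of $\{0,\ldots,p\}^D$ into $\omega^D$. Write $t^j=h(v^j)$. Given $c$, let $c^-$ be the largest $a\le p$ with $h(a)\le c$. For $y\in\{0,\ldots,p\}^D$ and every word $w$ we have
\[ h(y)\in G(w,c)\iff y\in G(w,c^-). \]
Therefore $h$ maps $H(\bar v)$ into $H(\bar t)$. After numbering the elements of $D$, the set $H(\bar v)$ is $k$-small by Lemma \ref{hull}, and $f\circ h$ is the required embedding.
\end{proof}

\begin{prop}\label{two}
It is decidable whether an $\exists^*\forall^*$ sentence holds in $\mathcal P$.
\end{prop}
\begin{proof}
Consider $\exists x_1\cdots x_k\forall y_1\cdots y_m\,\varphi$, where $\varphi$ is quantifier-free and $k,m\ge1$. We claim that it holds in $\mathcal P$ iff there are a disjoint union $Q$ of at most $k$ sets, each $k$-small, and a tuple $\bar a\in Q^k$ such that
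\[ Q\sqcup\{0,1\}^m\models\forall\bar y\,\varphi(\bar a,\bar y). \]
By Lemma \ref{hull}, this condition can be tested by a finite search.

Suppose that the sentence has witnesses in $\mathcal P$. Apply Proposition \ref{small} in each component which contains a witness, repeating witnesses if necessary to have $k$ of them. This gives $Q$ and an embedding of $Q$ into $\mathcal P$ whose image contains all the witnesses. The cube $\{0,1\}^m$ is guarded, so the embedding extends to $Q\sqcup\{0,1\}^m$ by using one more component. Universal formulas pass to substructures, so the condition holds.

Conversely, let $Q$ and $\bar a$ satisfy the condition. By Theorem \ref{iso}, $\mathcal P\cong Q\sqcup\mathcal P$. Take any $m$-tuple $\bar b$ in $Q\sqcup\mathcal P$. Its entries outside $Q$ form a poset with at most $m$ elements. This poset embeds into $\{0,1\}^m$, by sending each element to the set of elements below or equal to it. So $(\bar a,\bar b)$ satisfies the same quantifier-free formulas as some $(\bar a,\bar b')$ in $Q\sqcup\{0,1\}^m$. Hence $\varphi(\bar a,\bar b)$ holds.
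\end{proof}

\begin{prop}\label{three}
The halting problem many-one reduces to the set of $\exists^*\forall^*\exists^*$ sentences true in $\mathcal P$.
\end{prop}
\begin{proof}
Let $\psi=\forall\bar x\exists\bar y\,\theta$ be a sentence as in (L2), with relation symbol $R$ and with $\theta$ quantifier-free and in negation normal form. Write $B(x_1,\ldots,x_l)$ for $\exists z\bigwedge_ix_i\preceq z$. With parameters $o,p,p',q,r_+,r_-$, define
\begin{align*}
\delta(x)&:=x\ne o\wedge x\preceq p\wedge B(x,q),\\
\rho_\pm(x,y)&:=\exists y'\,\bigl(y'\ne o\wedge y'\preceq p'\wedge B(y,y',q)\wedge B(x,y',r_\pm)\bigr).
\end{align*}
Obtain $\theta^*$ from $\theta$ by replacing each positive literal $R(x,y)$ by $\rho_+(x,y)$, and each negative literal $\neg R(x,y)$ by $\rho_-(x,y)$. Let $\psi^*$ say that there are parameters satisfying
\begin{gather*}
\exists x\,\delta(x),\qquad
\forall x\forall y\,\neg\bigl(\delta(x)\wedge\delta(y)\wedge\rho_+(x,y)\wedge\rho_-(x,y)\bigr),\\
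\forall\bar x\,\Bigl(\bigwedge_i\delta(x_i)\to\exists\bar y\,\bigl(\bigwedge_j\delta(y_j)\wedge\theta^*\bigr)\Bigr).
\end{gather*}
The formulas $\delta$, $\rho_\pm$ and $\theta^*$ are existential, so $\psi^*$ can be put effectively in $\exists^*\forall^*\exists^*$ form. By (L2), it suffices to show that $\mathcal P\models\psi^*$ iff $\psi$ has a finite model.

Suppose that suitable parameters exist. The set defined by $\delta$ is nonempty, and it is finite because it lies below $p$. Interpret $R$ on it by $\rho_+$. There $\rho_-$ implies $\neg R$, so $\theta^*$ implies $\theta$. We obtain a finite model of $\psi$.

Conversely, let $(V,R)$ be a finite model of $\psi$. Take a disjoint copy $V'=\{a'\mid a\in V\}$ and three further points $\star,\oplus,\ominus$. Form the simplicial complex consisting of all subsets of the following sets:
\begin{gather*}
V,\qquad V',\qquad\{\oplus\},\qquad\{\ominus\},\qquad\{a,a',\star\}\ \text{ for }a\in V,\\
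\{a,b',\oplus\}\ \text{ when }R(a,b),\qquad\{a,b',\ominus\}\ \text{ when }\neg R(a,b).
\end{gather*}
By Corollary \ref{examples}, we may identify it with an entire component of $\mathcal P$. Hence $B$ holds of some of its members iff their union belongs to the complex. For $o,p,p',q,r_+,r_-$ take $\emptyset,V,V',\{\star\},\{\oplus\},\{\ominus\}$. Then $\delta$ defines the singletons $\{a\}$ with $a\in V$. In $\rho_\pm(\{a\},\{b\})$, the first three conjuncts say exactly that $y'=\{b'\}$. So $\rho_+$ and $\rho_-$ define $R$ and its complement on these singletons, and $\psi^*$ holds.
\end{proof}

\begin{theorem}\label{theory}
The first-order theory of $\mathcal N$ is decidable. For every valid context $\Gamma$, the first-order theory of $\mathcal P_\Gamma$ is Turing equivalent to the halting problem. Its $\exists^*\forall^*$ and $\forall^*\exists^*$ fragments are decidable, and its $\exists^*\forall^*\exists^*$ and $\forall^*\exists^*\forall^*$ fragments are undecidable.
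\end{theorem}
\begin{proof}
Consider the triples $(k,m,a)$ of positive integers such that every prime factor of $a$ divides $m$. Put $(k,m,a)\le(k',m',a')$ iff $k=k'$, $m=m'$ and $a$ divides $a'$. This poset is definable in $(\omega\setminus\{0\},\cdot)$. Fixing $k$ and $m$ gives a component isomorphic to $\omega^n$, where $n$ is the number of distinct prime factors of $m$. By Theorem \ref{iso} the poset is isomorphic to $\mathcal N$, whose theory is therefore decidable by (L1).

The assertions about fragments follow from Propositions \ref{two} and \ref{three} by taking negations. It remains to compute the whole theory of $\mathcal P$ from the halting problem.

A guarded set is nonempty iff it contains $0$. So the nonempty guarded sets can be enumerated effectively as $W_1,W_2,\ldots$, each given by a finite list of guards. Let $\mathcal Q_k$ be the disjoint union of $\aleph_0$ copies of each of $W_1,\ldots,W_k$. Since guards are definable in $(\omega,+)$, a copy of $\mathcal Q_k$ is definable there on tuples, uniformly in $k$. By (L1), the relation $\mathcal Q_k\models\chi$ is decidable in $k$ and the sentence $\chi$.

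Let $\chi$ have quantifier rank $r$. By (L3), for all large $k$ the sets $W_1,\ldots,W_k$ represent every rank-$r$ class which contains some $W_j$. For such $k$, both $\mathcal Q_k$ and $\mathcal P$ have $\aleph_0$ components in each of these classes, and none in any other class. By (L3) again, they agree on $\chi$. Thus the truth value of $\chi$ in $\mathcal P$ is the limit of its truth values in the $\mathcal Q_k$, and (L4) applies.
\end{proof}

\end{document}
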